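# Optimal Priors for Partial Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much posterior mass a single prior over structural causal models can place at the sharp bounds of all counterfactual queries at once. This number limits the tail level at which posterior quantiles, such as those of a causal foundation model, can recover identified sets. For conjunctions of $k$ counterfactual events with single-variable interventions, on $p>k$ variables with $d$ values each, we show that it is exactly $1/((k+1)!\,d^k)$, whatever the value of $p$. One explicit prior, sampled without solving any bounding problem, attains it for every $k$. For queries of bounded size with $r$ joint interventions on up to $m$ variables each, the optimum is $\Theta(p^{-(r-1)(m-1)})$. A known causal diagram can make the problem harder: in the worst case no prior improves on guessing the query by more than a constant factor.

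## 1. Introduction

When a causal query is not identifiable, the data leave a range of possible values, and its endpoints are the object of inference (Manski, 1990; Balke & Pearl, 1994). These endpoints are usually computed one query at a time.

Causal foundation models offer an alternative. A network is trained on simulations from one prior over structural causal models (SCMs), and bounds are read from its posterior for whichever query is asked. Balazadeh et al. (2026) use posterior quantiles in the instrumental variable setting. Bellot & Dhir (2026) propose a canonical prior with full support, aiming at a solver for every query. Full support, however, says nothing about how much mass lies near a bound, and quantiles depend on mass. Smooth priors are known to give credible intervals that end up strictly inside the identified set (Moon & Schorfheide, 2012).

For one query the remedy is immediate: solve the bounding problem and put mass $1/2$ on each extremal model. A universal prior cannot do this, because different queries need different extremal models and must share the available mass. Choosing a query at random and solving it guarantees only about one over the number of queries.

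In this paper, we determine how much better a prior can do. For the queries accepted by the architecture of Bellot & Dhir, the optimum does not depend on the number of variables, and we compute it exactly. We then show how joint interventions and causal diagrams destroy this independence.

### 1.1. Preliminaries

Let $\mathbf V$ consist of $p$ variables with values in $[d]=\{0,\dots,d-1\}$, where $d\ge2$. We consider acyclic SCMs with arbitrary unobserved confounding. Each has an order $\sigma$, written $\prec$, in which every mechanism reads only earlier variables.

Fixing the exogenous variables gives a *response type*, that is, one deterministic mechanism per variable. The *record* of a type is the value of $\mathbf V$ under no intervention. We identify an SCM $M$ with an order and a distribution over types, and write $P_M$ for the law of the record. The space $\mathbb M$ of SCMs is then a finite union of simplices.

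An *event* has the form $Y_{\mathbf x}=y$ with $Y\notin\mathbf X$. We view $\mathbf x$ as a set of pairs $(X,x)$ and call the event *factual* if this set is empty. A *query* $\Psi$ is the probability of a conjunction of events. Its distinct non-empty interventions are its *worlds*, and a world is *joint* if it has more than one pair. Given an observational distribution $\mu$, the sharp bounds are
$$
l_\Psi(\mu)=\min_{M:P_M=\mu}\Psi(M),\qquad u_\Psi(\mu)=\max_{M:P_M=\mu}\Psi(M).
$$

We write $\mathcal Q_k$ for the queries with at most $k$ events and no joint world. The effect $P(y_x)$ lies in $\mathcal Q_1$, and the probability of necessity and sufficiency $P(y_x,y'_{x'})$ lies in $\mathcal Q_2$. Bellot & Dhir train their network on queries in $\mathcal Q_2$.

## 2. Universal Endpoint Mass

Observational data do not update the conditional prior of $M$ given $P_M$. The quantity to optimize is therefore a property of that conditional law.

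**Definition 1 (Endpoint Mass).** For a class of queries $\mathcal Q$ and a tolerance $\epsilon\ge0$, let
$$
\gamma_\epsilon(\mathcal Q,\mu)=\sup_\rho\ \min_{\Psi\in\mathcal Q}\ \min\big\{\rho(\Psi\le l_\Psi(\mu)+\epsilon),\ \rho(\Psi\ge u_\Psi(\mu)-\epsilon)\big\},
$$
where $\rho$ ranges over probability measures on $\{M:P_M=\mu\}$. Set $\gamma_\epsilon(\mathcal Q)=\inf_\mu\gamma_\epsilon(\mathcal Q,\mu)$ and $\gamma=\gamma_0$. A prior *has endpoint mass $g$* on $\mathcal Q$ if, conditional on every $\mu$, it gives probability at least $g$ to each bound of each query in $\mathcal Q$.

Dirichlet priors do poorly on this criterion. Consider the canonical prior given a complete diagram with one shared latent variable.

**Proposition 1 (Concentration).** *Fix an order with $X\prec Y$ and a symmetric Dirichlet prior on its types, with any concentration parameter. For uniform $\mu$, the query $\Psi=P(y_x)$ has bounds $d^{-2}$ and $1-d^{-1}+d^{-2}$, whereas for all $z>0$*
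$$
\Pi\big(|\Psi-1/d|\ge z\mid\mu\big)\le2\exp(-2z^2d^{\,p}).
$$

All proofs are in Appendix B. The cause is that units with different records behave independently under intervention, while reaching a bound requires them to move together.

### 2.1. Rule Priors

We will make all units respond to interventions by one shared random rule. A mechanism is not told which variables were intervened on. It can, however, notice when an earlier variable differs from the value that variable should have taken.

Given an order, a *table* $G$ assigns a value $G(V,\Delta)\in[d]$ to each variable $V$ and each partial assignment $\Delta$ to the variables before $V$. It defines a type through the following mechanism for $V$.

> Start with $\Delta=\emptyset$ and scan the earlier variables in order. Whenever a variable $W$ has a value $w\ne G(W,\Delta)$, add $(W,w)$ to $\Delta$. At the end, return $G(V,\Delta)$.

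The record of this type is $G(\cdot,\emptyset)$.

**Definition 2 (Rule Prior).** For $0\le t\le p$, the rule prior $\Pi^{(t)}$ makes the following independent draws:

- a distribution $\mu$ from a Dirichlet law on $[d]^p$ with positive parameters summing to $a$;
- a uniform order $\sigma$ and a uniform set $T$ of $t$ variables;
- a uniform value $F(V,\Delta,\mathbf v_T)\in[d]$ for every argument with $\Delta\neq\emptyset$.

The resulting SCM has one exogenous variable $\mathbf v\sim\mu$. The type of unit $\mathbf v$ is given by the table
$$
G(V,\emptyset)=v_V,\qquad G(V,\Delta)=F(V,\Delta,\mathbf v_T)\quad(\Delta\ne\emptyset).
$$

By construction $P_M=\mu$. When $t=0$, a single-variable intervention has a simple effect:
$$
Y_x=\begin{cases}F(Y,\{(X,x)\})&\text{if }X\prec Y\text{ and }v_X\ne x,\\ v_Y&\text{otherwise.}\end{cases}\tag{1}
$$

**Theorem 1 (Optimal Mass).** *For all $k\ge1$ and $p\ge k+1$,*
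$$
\gamma(\mathcal Q_k)=g_k:=\frac1{(k+1)!\,d^k}.
$$
*The prior $\Pi^{(0)}$ has endpoint mass $g_k$ on $\mathcal Q_k$ for all $k$ simultaneously. Conversely, $\gamma_\epsilon(\mathcal Q_k,\mu)=g_k$ whenever the marginal of $\mu$ on some $k+1$ variables has all cell probabilities greater than $2\epsilon$.*

The converse applies at every strictly positive $\mu$, so the constant is not produced by an exceptional distribution. The guarantee for $\Pi^{(0)}$ is unchanged if any number of factual events are added to a query.

Training examples are cheap to generate. With equal Dirichlet parameters, $n$ records can be drawn from a Pólya urn. The label is $\mu(A)$, where $A$ is the set of records on which the sampled rule satisfies the query, so it is one Beta draw given the records. Entries of $F$ are drawn on demand. For fixed $d$, $t$ and query size, the cost is $O(np)$.

If full support is wanted, the conditional law given $\mu$ can be mixed with a fully supported one. Mixing weight $\lambda$ costs at most a factor $1-\lambda$ in endpoint mass.

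### 2.2. Joint Interventions

Let $\mathcal J_{r,m,s}$ contain the queries that mention at most $s$ variables and have at most $r$ joint worlds, each on at most $m$ variables. Single-variable worlds do not count towards $r$.

**Theorem 2 (Optimal Exponent).** *Let $r,m\ge2$, $s\ge r(m-1)+\lceil\log_2r\rceil+1$ and $t=(r-1)(m-1)$. There are $c,C,\epsilon>0$, depending only on $r,m,s,d$, such that for all $p\ge s$*
$$
c\,p^{-t}\le\gamma(\mathcal J_{r,m,s})\le\gamma_\epsilon(\mathcal J_{r,m,s})\le C\,p^{-t}.
$$
*The prior $\Pi^{(t)}$ attains the lower estimate.*

Different joint worlds can collapse to the same intervention for different units. An extremal SCM must then consult the unit's record, and the prior must guess which variables it should consult. In several cases no guess is needed.

**Proposition 2 (Constant Mass).** *Let $\Psi$ mention at most $s$ variables. There is $c(s,d)>0$ such that, conditional on every $\mu$, the prior $\Pi^{(0)}$ gives probability at least $c(s,d)$ to the lower bound of $\Psi$. The same holds for the upper bound if $\Psi$ has at most one joint world, or at most two worlds in total.*

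Section 4 shows that three worlds are enough for the upper-bound statement to fail, under any prior.

### 2.3. Extensions

A model may also be conditioned on a causal diagram $\mathcal G$. Define $\gamma^{\mathcal G}$ as before, with the SCMs, bounds and distributions $\mu$ all restricted to those compatible with $\mathcal G$.

**Theorem 3 (Known Diagrams).**

*(a) Suppose that $\mathcal G$ has at least one directed edge and a latent variable shared by all nodes. Let $D$ be the greatest directed distance from a node to one of its descendants. Then $\gamma^{\mathcal G}(\mathcal Q_1)\ge1/(e\,dD)$. If the directed edges form a forest when their orientation is ignored, then $\gamma^{\mathcal G}(\mathcal Q_1)=1/(dD)$.*

*(b) For fixed $k$ and $d$, the minimum of $\gamma^{\mathcal G}(\mathcal Q_k)$ over diagrams on $p$ nodes is $\Theta(p^{-2k})$. The same holds with a tolerance $\epsilon>0$ depending only on $k$.*

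There are $\Theta(p^{2k})$ queries in $\mathcal Q_k$. For the worst diagrams, guessing the query is therefore optimal up to a constant.

## 3. Which quantiles recover the bounds?

Let $\mathcal D_n$ be $n$ i.i.d. records from $\mu^*$, and abbreviate $l=l_\Psi(\mu^*)$ and $u=u_\Psi(\mu^*)$. A predictive distribution $q$ for $\Psi$ and a tail level $\tau\in(0,1/2)$ give the interval with ends
$$
\hat l_n=\inf\{z:q(\Psi\le z)\ge\tau\},\qquad\hat u_n=\sup\{z:q(\Psi\ge z)\ge\tau\}.
$$

**Theorem 4 (Limit for Every Prior).** *Let $q$ be the posterior under any prior whose law for $P_M$ has $\mu^*$ in its support. For every class $\mathcal Q$ and $\epsilon\ge0$,*
$$
\limsup_{n\to\infty}\ \min_{\Psi\in\mathcal Q}\ P\big(\hat l_n\le l+\epsilon,\ \hat u_n\ge u-\epsilon\big)\le\frac{\gamma_\epsilon(\mathcal Q,\mu^*)}{\tau}.
$$

In the other direction, endpoint mass gives guarantees that tolerate an imperfectly trained network.

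**Theorem 5 (Accuracy and Coverage).** *Let $\Psi$ mention $s$ variables. Consider a prior on $\mathbb M$ with endpoint mass $g$ on $\Psi$, under which $P_M$ is Dirichlet with parameter sum $a$.*

*(a) Suppose $q$ differs from the posterior by at most $\eta$ on every half-line, and let $0<\beta<\min(\tau,g-\tau)-\eta$. For every $\mu^*$ and $n$, with probability at least $1-\delta$,*
$$
\max\big(|\hat l_n-l|,|\hat u_n-u|\big)\le R_n:=\frac an+\sqrt{\frac{\log(4\,s!/\delta)}{2n}}+\sqrt{\frac{\log(4\,s!/\beta)}{2n}}.
$$

*(b) If $q$ is the exact posterior and $\mu^*$ is strictly positive, then*
$$
\liminf_{n\to\infty}P\big([l,u]\subseteq[\hat l_n,\hat u_n]\big)\ge1-2\tau/g.
$$

Theorems 1, 4 and 5 together give an exact threshold.

**Corollary 1 (Critical Level).** *Let $p\ge k+1$. If $\tau<g_k$, the posterior intervals of $\Pi^{(0)}$ converge to the sharp bounds of every query in $\mathcal Q_k$ at rate $n^{-1/2}$, uniformly in $p$ and $\mu^*$. If $\tau>g_k$, then for every prior with a fully supported law for $P_M$ and every strictly positive $\mu^*$, the interval for some query in $\mathcal Q_k$ is inconsistent.*

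## 4. Examples

The following calculations are analytical. No network was trained.

**Two binary variables.** By (1), the conditional laws under $\Pi^{(0)}$ given $\mu$ are
$$
P(y_x)\sim\tfrac14\delta_{\mu(x,y)}+\tfrac12\delta_{\mu(y)}+\tfrac14\delta_{\mu(x,y)+\mu(x')},
$$
$$
P(y_x,y'_{x'})\sim\tfrac58\delta_0+\tfrac18\delta_{\mu(x,y)}+\tfrac18\delta_{\mu(x',y')}+\tfrac18\delta_{\mu(x,y)+\mu(x',y')}.
$$
The extreme atoms are the bounds of Manski (1990) and Tian & Pearl (2000). These laws do not change when variables are added. By comparison, take ten binary variables and uniform $\mu$. The prior of Proposition 1 then puts mass below $10^{-35}$ within $0.05$ of the bounds $1/4$ and $3/4$.

**The 95% interval.** This corresponds to $\tau=1/40$. The critical levels $g_k$ are:

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $d=2$ | $1/4$ | $1/24$ | $1/192$ |
| $d=3$ | $1/6$ | $1/54$ | $1/648$ |

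For binary variables, 95% intervals can thus be consistent for all of $\mathcal Q_2$ in systems of any size. For $\mathcal Q_3$, with $p\ge4$ and strictly positive $\mu^*$, their worst-query coverage is asymptotically at most $5/24$ under every fully supported prior.

**Three worlds.** Let $Y\equiv1$ under $\mu$, and let the other variables be independent fair bits. For each $W\notin\{X,Y\}$, consider
$$
\Psi_W=P(Y_{W=0,X=0}=0,\ Y_{W=1,X=0}=1,\ X_{W=0}=1).
$$
Records with $X=W=0$ violate the last event. All other records can satisfy the query when $W\prec X\prec Y$, so the upper bound is $3/4$. Attaining it requires $W\prec X$, since otherwise $\Psi_W\le1/2$. It then requires $Y_{X=0}=W$ almost surely on $\{X=1\}$, which can hold for only one $W$. The endpoint mass of these queries is therefore at most $1/(p-2)$.

## 5. Conclusion

Whether a causal foundation model can read sharp bounds from posterior quantiles depends on the mass its prior places at those bounds. We found the exact optimum for single-variable interventions, the optimal exponent for joint interventions, and the worst-case order under a known diagram. The negative results concern one prior read at a fixed tail level, and do not restrict methods that optimize separately for each query. We leave open a formula for $\gamma^{\mathcal G}$ for an arbitrary diagram.

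## A. Related Work

Bounding by optimization over response types goes back to Balke & Pearl (1994), and Zhang et al. (2022) extended it to general diagrams. Shridharan & Iyengar (2023) reduce the size of these programs, and Bellot (2026) studies when they are linear. Closest to our diagram-free setting, Rossetto & Antonucci (2026) obtain sharp bounds under an order implied by the query and construct SCMs that attain them. In these works the extremal model is chosen after the query. Lemma 1(iii) below is the familiar record-by-record solution of such a program, and we claim no novelty for it.

We use the standard separation of a prior into identified and unidentified parts (Richardson et al., 2011). The disagreement described by Moon & Schorfheide (2012) has been addressed by inference on the identified set itself (Kline & Tamer, 2016) and by classes of priors (Giacomini & Kitagawa, 2021). Müller & Norets (2016) choose a prior to obtain coverage for a given parameter. Our problem differs in requiring one prior to serve a growing family of parameters.

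The question arises from Bellot & Dhir (2026), whose results we do not use. Their Theorem 2 asserts nominal coverage of the identified set. Its proof invokes Kline & Tamer's result on credible sets for the random interval $[l_\Psi(P_M),u_\Psi(P_M)]$, which differ from credible sets for $\Psi$. Section 4 shows that no fully supported prior makes the assertion true for the equal-tailed intervals of all queries.

Whether marginal bounds can be attained together has been studied in instrumental variable models under the name variation independence (Richardson & Robins, 2024; Song et al., 2024). The constraint used in Theorem 3(b) is of the kind characterized by Song et al. Fixing shared randomness before the question is known also has a precedent in correlated sampling (Kleinberg & Tardos, 2002). We know of no earlier determination of optimal endpoint mass for these query classes.

## B. Proofs

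We use two elementary facts throughout.

- *Composition:* if $\mathbf W_{\mathbf x}=\mathbf w$ for a unit, then $Y_{\mathbf x,\mathbf w}=Y_{\mathbf x}$ for that unit. The case of empty $\mathbf x$ is *consistency*.
- *Counting:* suppose that, among $J$ queries in $\mathcal Q$, no SCM with $P_M=\mu$ is within $\epsilon$ of the upper bound of more than $J'$. Summing probabilities over these queries gives $\gamma_\epsilon(\mathcal Q,\mu)\le J'/J$.

Fix a query that mentions a set $S$ of at most $s$ variables. For an order $\sigma$, let $A_\sigma$ be the set of records for which some type satisfies the query. Let $B_\sigma$ be the set of records for which every type does. Call a table entry $G(V,\Delta)$ *relevant* if $V\in S$ and $\Delta$ assigns only variables in $S$. There are at most $K=s(d+1)^s$ relevant entries.

**Lemma 1.** *(i) Every type is defined by a table. (ii) Whether a table satisfies the query depends only on its relevant entries and on the restriction $\sigma|_S$. In particular, $A_\sigma$ and $B_\sigma$ depend only on $\sigma|_S$. (iii) $u_\Psi(\mu)=\max_\sigma\mu(A_\sigma)$ and $l_\Psi(\mu)=\min_\sigma\mu(B_\sigma)$.*

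*Proof.* (i) Given a type $f$, let $G(V,\Delta)$ be the value of $V$ under $do(\Delta)$. During a scan of any input, $do(\Delta)$ reproduces that input on all variables scanned so far. This follows by induction: the next variable either already has its input value under $do(\Delta)$, or is added to $\Delta$ with that value. Hence the scan returns $f_V$ evaluated at the input.

(ii) In a world $\mathbf x$, a variable that is not intervened on takes its table value and is never added to $\Delta$. Thus $\Delta\subseteq\mathbf x$ throughout, and variables outside $S$ can be skipped.

(iii) An SCM with order $\sigma$ and $P_M=\mu$ satisfies $\mu(B_\sigma)\le\Psi\le\mu(A_\sigma)$. Either end is attained by choosing one suitable type for each record. ∎

**Proposition 1 restated.** *Under a symmetric Dirichlet prior on types, $P(y_x)$ concentrates at $1/d$ given uniform $\mu$.*

*Proof.* Lemma 1 gives the bounds $\mu(x,y)$ and $\mu(x,y)+\mu(X\ne x)$. By the aggregation property of the Dirichlet law, the distributions of types within records are symmetric Dirichlet, independent of each other and of $\mu$. Therefore
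$$
\Psi=d^{-2}+d^{-p}\sum_{\mathbf v:v_X\ne x}\theta_{\mathbf v},\qquad\theta_{\mathbf v}=P(Y_x=y\mid\mathbf V=\mathbf v),
$$
with independent $\theta_{\mathbf v}\in[0,1]$.

When $v_X\ne x$, the input of $Y$ under $do(x)$ is determined by earlier mechanisms and differs from its factual input. A fraction $1/d$ of the types with record $\mathbf v$ therefore have $Y_x=y$. So $E\theta_{\mathbf v}=1/d$ and $E\Psi=1/d$. Hoeffding's inequality, with at most $d^p$ terms of range $d^{-p}$, gives the claim. ∎

**Theorem 1 restated.** *The optimal endpoint mass on $\mathcal Q_k$ is $g_k$, and $\Pi^{(0)}$ attains it.*

*Proof. Attainment.* Remove repeated events. If two events demand different values of the same counterfactual variable, then $\Psi\equiv0$ and there is nothing to prove.

Otherwise, given $\sigma$ and a record $\mathbf v$, call an event $Y_x=y$ *free* if $X\prec Y$ and $v_X\ne x$. Every other event, including every factual event, holds if and only if $v_Y=y$, whatever the type.

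The events with $X\prec Y$ refer to at most $k$ distinct entries $F(Y,\{(X,x)\})$.

- If all these entries equal their demanded values, every free event holds by (1). The rule then satisfies the query exactly on $A_\sigma$. Given $\sigma$, this has probability at least $d^{-k}$.
- If all differ from their demanded values, every free event fails. The rule then satisfies the query exactly on $B_\sigma$. Given $\sigma$, this has probability at least $(1-1/d)^k\ge d^{-k}$.

Form the graph with an edge $\{X,Y\}$ for each non-factual event. The sets $A_\sigma$ and $B_\sigma$ depend only on how $\sigma$ orients its edges. A connected component with $k_i$ edges has at most $k_i+1$ vertices. A uniform order therefore agrees with any given optimal order on every component with probability at least
$$
\prod_i\frac1{(k_i+1)!}\ge\frac1{(k+1)!},
$$
where we used $(i+1)!\,(j+1)!\le(i+j+1)!$. By Lemma 1, each bound has probability at least $g_k$.

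*Converse.* Take $k+1$ variables whose cells all have probability greater than $2\epsilon$. For each listing $\pi=(Z_0,\dots,Z_k)$ of them and each $\mathbf y\in[d]^k$, let
$$
\Psi_{\pi,\mathbf y}=P\big((Z_j)_{Z_{j-1}=0}=y_j\text{ for }j=1,\dots,k\big).
$$
By consistency, this conjunction can hold only on
$$
A=\{\mathbf v:\text{ for every }j,\ v_{Z_{j-1}}\ne0\text{ or }v_{Z_j}=y_j\}.
$$
Under the order $\pi$ it can hold on all of $A$, so the upper bound is $\mu(A)$. An SCM within $\epsilon$ of this bound must satisfy the conjunction with conditional probability greater than $1/2$ on every cell of $A$.

For each $j$, the set $A$ contains a cell with $Z_0=\dots=Z_{j-1}=1$, $Z_j\ne y_j$ and $Z_i=y_i$ for $i>j$. On this cell, intervening on $Z_{j-1}$ changes $Z_j$ with positive probability, so $Z_{j-1}\prec Z_j$. Thus the SCM determines $\pi$.

The all-ones cell lies in $A$ for every $\mathbf y$, and for fixed $\pi$ the conjunctions with different $\mathbf y$ are disjoint. Thus the SCM also determines $\mathbf y$. Counting over these $(k+1)!\,d^k$ queries completes the proof. ∎

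**Theorem 2 restated.** *The optimal endpoint mass on $\mathcal J_{r,m,s}$ is $\Theta(p^{-t})$, where $t=(r-1)(m-1)$, also with a fixed tolerance.*

*Proof. Step 1: decomposing a table.* Fix an order. For a record $\mathbf v$, the *departure point* of a world is its earliest pair that disagrees with $\mathbf v$. Call an event *fixed* if it is factual, if its world has no departure point, or if its outcome precedes that point. A fixed event holds if and only if $v_Y=y$.

For a pair $\xi$, let *block* $\xi$ consist of the relevant entries whose $\Delta$ has earliest pair $\xi$. Blocks are disjoint, and a world that departs at $\xi$ reads only block $\xi$ from then on.

A filling of block $\xi$ *serves* a world containing $\xi$ if continuing that world from $\Delta=\{\xi\}$ satisfies all its events with outcomes after $\xi$. This condition does not involve $\mathbf v$. Let $C_\xi(\mathbf v)$ be the set of worlds that depart at $\xi$. Then:

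> (∗) A table with record $\mathbf v$ satisfies the query if and only if all fixed events hold and each block $\xi$ serves every world in $C_\xi(\mathbf v)$.

*Step 2: attaining the upper bound.* Choose $\sigma$ maximizing $\mu(A_\sigma)$. Set aside one joint world $\mathbf x^*$, if there is one. Let $T_0$ contain, for each other joint world, all of its variables except the last. Then $|T_0|\le t$.

Let $C'_\xi(\mathbf v)$ be the set of worlds other than $\mathbf x^*$ that contain $\xi$ and whose pairs before $\xi$ all agree with $\mathbf v$. It depends only on $\mathbf v_{T_0}$. Moreover,
$$
C_\xi(\mathbf v)\in\big\{\emptyset,\ C'_\xi(\mathbf v),\ C'_\xi(\mathbf v)\cup\{\mathbf x^*\}\big\},
$$
and the last case requires $\xi\in\mathbf x^*$.

Suppose $T\supseteq T_0$. For each $\xi$ and each value of $\mathbf v_T$, fill block $\xi$ by the first available option:

1. if $\xi\in\mathbf x^*$, a filling that serves all of $C'_\xi\cup\{\mathbf x^*\}$;
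2. a filling that serves all of $C'_\xi$;
3. an arbitrary filling.

If $\mathbf v\in A_\sigma$, then by Lemma 1(i) and (∗) its fixed events hold and each $C_\xi(\mathbf v)$ can be served. In each of the three cases for $C_\xi(\mathbf v)$, the chosen filling serves it. This rule therefore attains $\mu(A_\sigma)$.

The prior draws the required $\sigma|_S$, a set $T\supseteq T_0$ and these entries with probability at least
$$
\frac1{s!}\binom pt^{-1}d^{-Kd^t}\ge c\,p^{-t}.\tag{2}
$$

*Step 3: attaining the lower bound.* Choose $\sigma$ minimizing $\mu(B_\sigma)$. Call a pair *active* if it belongs to a world that has an outcome after it. For each active $\xi$, select such a world and such an event $Y_{\mathbf x}=y$. Fill block $\xi$ with a constant different from $y$, for every value of $\mathbf v_T$.

If no active pair disagrees with $\mathbf v$, all events are fixed, and the query holds only if $\mathbf v\in B_\sigma$. Otherwise, take an earliest active pair $\xi$ that disagrees. The earlier pairs of its selected world are active, so they agree with $\mathbf v$. That world therefore departs at $\xi$, and its selected event fails. This rule attains $\mu(B_\sigma)$ and has probability at least $d^{-Kd^t}/s!$.

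*Step 4: a hard family.* Put $b=r(m-1)$ and $h=\lceil\log_2r\rceil$. Reserve a variable $X$ and $h$ variables $\mathbf Y$, and fix distinct values $\mathbf y_1,\dots,\mathbf y_r$ of $\mathbf Y$. From the remaining variables form $b$ disjoint pools of size $N=\lfloor(p-1-h)/b\rfloor$, arranged in $r$ groups of $m-1$ pools.

A *selection* $\mathbf W=(\mathbf W_1,\dots,\mathbf W_r)$ takes one variable from each pool, with $\mathbf W_j$ coming from group $j$. It defines a query in $\mathcal J_{r,m,s}$:
$$
\Psi_{\mathbf W}=P\big(\mathbf Y_{\mathbf W_j=\mathbf 0,X=0}=\mathbf y_j\text{ for all }j,\ \ X_{W=0}=1\text{ for all }W\in\mathbf W\big).
$$
Under $\mu$, let the pool variables be independent fair bits, let $X$ be an independent bit with $\mu(X=1)=2^{-b-1}$, and let all other variables be $0$. Within the support of $\mu$, define
$$
A_{\mathbf W}=\{\mathbf W=\mathbf 1\}\ \cup\ \{X=1,\text{ and }\mathbf W_j=\mathbf 0\text{ for at most one }j\}.
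$$

Every record $\mathbf v\in A_{\mathbf W}$ can satisfy the query in an order that puts the pools first, then $X$, then $\mathbf Y$. To see this, let the pool variables be constant at their recorded values. Let $X$ return $v_X$ at its factual input and $1$ elsewhere. This gives $X_{W=0}=1$, because $v_W=0$ implies $v_X=1$ on $A_{\mathbf W}$. The values of the pools and $X$ in the $r$ joint worlds differ from each other and from the factual values. So $\mathbf Y$ can be assigned as required. Hence
$$
u_{\Psi_{\mathbf W}}(\mu)\ge\mu(A_{\mathbf W})\ge2^{-b}.
$$

*Step 5: counting.* Let $\epsilon=2^{-3b-3}$, and suppose $M$ is within $\epsilon$ of this upper bound. If $X\prec W$ for some $W\in\mathbf W$, then $\Psi_{\mathbf W}\le\mu(X=1)=2^{-b-1}$, a contradiction. So all of $\mathbf W$ precedes $X$. By composition, a unit that satisfies the query and has $\mathbf W_j=\mathbf 0$ must have
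$$
\mathbf Y_{X=0}=\mathbf y_j.\tag{3}
$$
Such a unit has $\mathbf W_j=\mathbf 0$ for at most one $j$. By consistency, a unit that satisfies the query with $X=0$ has $\mathbf W=\mathbf 1$. So the query holds only on $A_{\mathbf W}$, and it fails on a part of $A_{\mathbf W}$ of probability at most $\epsilon$.

Now suppose $M$ is within $\epsilon$ of the upper bounds for two selections $\mathbf W,\mathbf W'$ that differ in two groups $i\ne j$. Consider the records in which $X=1$, the variables of $\mathbf W_i\cup\mathbf W'_j$ are $0$, and the other variables of $\mathbf W\cup\mathbf W'$ are $1$. They have probability at least $2^{-3b-1}>2\epsilon$. They lie in $A_{\mathbf W}\cap A_{\mathbf W'}$, because $\mathbf W_j$ and $\mathbf W'_i$ each contain a variable equal to $1$. Some unit among them therefore satisfies both queries, and (3) gives $\mathbf y_i=\mathbf y_j$, a contradiction.

Any two selections nearly optimized by $M$ thus differ in at most one group. This group is the same for all of them: two selections that differ from a third in different groups differ from each other in both. So $M$ nearly optimizes at most $N^{m-1}$ of the $N^{r(m-1)}$ selections. Counting gives $\gamma_\epsilon\le N^{-t}\le Cp^{-t}$. ∎

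**Proposition 2 restated.** *Under $\Pi^{(0)}$, all lower bounds have mass at least $c(s,d)$. So do the upper bounds of queries with at most one joint world or at most two worlds.*

*Proof.* Take $c(s,d)=d^{-K}/s!$. Step 3 above applies to every query and does not use $T$. With at most one joint world, Step 2 has $T_0=\emptyset$.

Now let the worlds be $\mathbf x$ and $\mathbf x'$, and consider the variables that they both set to the same value. In any type, replacing the mechanisms of these variables by their recorded constants changes neither the record nor the two worlds. So some order maximizing $\mu(A_\sigma)$ puts these variables first.

In that order, $C_\xi(\mathbf v)$ is either empty or the set of all worlds containing $\xi$. Fill block $\xi$ to serve the latter set whenever this is possible. By (∗), this rule attains the upper bound, and its blocks do not depend on $\mathbf v$. ∎

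**Theorem 3 restated.** *With a shared latent variable, $\gamma^{\mathcal G}(\mathcal Q_1)\ge1/(e\,dD)$, and the value for forests is $1/(dD)$. The worst case of $\gamma^{\mathcal G}(\mathcal Q_k)$ is $\Theta(p^{-2k})$.*

*Proof of (a).* Factual queries are identified, and so is $P(y_x)$ when $Y$ is not a descendant of $X$.

For the other queries, choose a random set $L$ of nodes and independent uniform labels $c_V\in[d]$. Let the latent variable be $\mathbf v\sim\mu$. A node $V$ returns $v_V$ if all its parents agree with $\mathbf v$. Otherwise it returns $c_V$ if $V\in L$, and $v_V+1\bmod d$ if $V\notin L$.

Suppose $Y\in L$ and a fixed shortest directed path from $X$ to $Y$ has no interior node in $L$. If $v_X\ne x$, the disagreement created by $do(x)$ travels along this path, so $Y_x=c_Y$. Therefore
$$
P(y_x)=\mu(x,y)+\mu(X\ne x)\,\mathbb 1\{c_Y=y\}.
$$
Its two possible values bound $P(y_x)$ in every SCM, so they are the sharp bounds. Including each node in $L$ independently with probability $1/D$ gives each bound probability at least
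$$
\frac1{dD}\Big(1-\frac1D\Big)^{D-1}\ge\frac1{e\,dD}.
$$

In a forest, assign integer levels that increase by one along each edge. Let $L$ consist of the nodes whose level lies in a uniformly random residue class modulo $D$. Then $Y\in L$ already excludes the interior nodes, and the mass is at least $1/(dD)$.

For the converse in a forest, take a path $Z_0\to\dots\to Z_D$ and uniform $\mu$. Consider the $dD$ queries $P((Z_j)_{Z_0=0}=y)$ with $j\ge1$. Attaining the upper bound for $(j,y)$ means that $(Z_j)_{Z_0=0}=y$ almost surely on $\{Z_0\ne0\}$. This excludes all other labels at $j$.

It also excludes every $(j',y')$ with $j'>j$. On records with $Z_0=1$, $Z_j=y$ and $Z_{j'}\ne y'$, the intervention leaves $Z_j$ unchanged. The only directed path from $Z_0$ to $Z_{j'}$ passes through $Z_j$, so $Z_{j'}$ is unchanged too. Counting gives $1/(dD)$.

*Proof of (b).* The counterfactual distributions of any diagram are realized by SCMs with exogenous domains of fixed finite size (Zhang et al., 2022, Thm. 2.4). By compactness the bounds are attained. Choosing a query and an endpoint uniformly gives
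$$
\gamma^{\mathcal G}(\mathcal Q_k)\ge\frac1{2|\mathcal Q_k|}\ge\tfrac12(p^2d^2+1)^{-k}.
$$

For the converse, we first build one component. Fix $N\ge2$. Take nodes $X_i,H_j,Y_j$ for $i,j\le N$, and a vector $\mathbf Z$ of $\lceil4\log_2N\rceil$ nodes. Each node of $\mathbf Z$ points to every $X_i$ and $H_j$. The parents of $Y_j$ are $\mathbf X$ and $H_j$. The nodes of $\mathbf Z$ share one latent variable, and all other nodes share an independent one, $U$.

Define $\mu$ as follows, writing $\mathbf e_i$ for a unit vector. All $Y_j$ are $0$.

- With probability $7/8$, $\mathbf Z$ takes an idle value, $\mathbf X=\mathbf 0$ and $\mathbf H=\mathbf 1$.
- Otherwise, $\mathbf Z$ encodes a uniformly chosen two-element subset of $\{1,\dots,N\}^2$. One of its members $(i,j)$ is picked by a fair coin, and $(\mathbf X,\mathbf H)=(\mathbf e_i,\mathbf e_j)$.

In a compatible SCM, let $E_{ij}=\{f_{Y_j}(\mathbf e_i,1,U)=1\}$. Since $U$ is independent of $\mathbf Z$, almost every value of $U$ produces a record in the support of $\mu$ for every encoded subset. The member $(i,j)$ that it picks has $Y_j=0$, so $E_{ij}$ fails. The events $E_{ij}$ are therefore pairwise disjoint up to null sets.

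Let $\Psi_{ij}=P((Y_j)_{X_i=1}=1)$. Conditioning on whether $\mathbf Z$ is idle gives
$$
\tfrac78P(E_{ij})\le\Psi_{ij}\le\tfrac78P(E_{ij})+\tfrac18.
$$
If $\Psi_{ij}\ge3/8$, then $P(E_{ij})\ge2/7$. This can hold for at most three indices $(i,j)$.

On the other hand, each $\Psi_{ij}$ has upper bound at least $7/16$. Let $U$ be the fair coin, and in subsets containing $(i,j)$ pick that member exactly when $U=0$. Let $Y_j=1$ exactly when $\mathbf X=\mathbf e_i$, $H_j=1$ and $U=1$, and let all other outcome values be $0$. This SCM generates $\mu$ and has $P(E_{ij})=1/2$.

Finally, take $k$ disjoint independent copies of the component, with $N=\Theta(p)$, and leave any remaining nodes isolated. Consider the $N^{2k}$ conjunctions of one such event from each copy. Their probabilities and their upper bounds both factor over the copies. With $\epsilon=\frac1{16}(\frac7{16})^k$, being within $\epsilon$ of an upper bound forces every factor to be at least $\frac{15}{16}\cdot\frac7{16}>\frac38$. One SCM does this for at most $3^k$ conjunctions. Counting gives $\gamma^{\mathcal G}_\epsilon(\mathcal Q_k)\le3^kN^{-2k}$. ∎

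**Theorem 4 restated.** *Under any prior that supports $\mu^*$, worst-query coverage up to $\epsilon$ is asymptotically at most $\gamma_\epsilon(\mathcal Q,\mu^*)/\tau$.*

*Proof.* Let $c_n$ be the minimum in the statement, and let $\bar\Pi_n=E\,\Pi(\cdot\mid\mathcal D_n)$ be the posterior averaged over datasets. If $\hat u_n\ge u-\epsilon$, the posterior probability of $\{\Psi\ge u-\epsilon\}$ is at least $\tau$, and similarly at the lower end. Hence, for every $\Psi\in\mathcal Q$,
$$
\bar\Pi_n(\Psi\ge u-\epsilon)\ge\tau c_n,\qquad\bar\Pi_n(\Psi\le l+\epsilon)\ge\tau c_n.
$$
Since $\mathbb M$ is compact, there is a subsequence along which $c_n$ tends to its limit superior $c$ and $\bar\Pi_n$ converges weakly to some $\rho$.

A posterior is weakly consistent at any distribution whose Kullback–Leibler neighborhoods all have positive prior mass (Schwartz, 1965). On a finite sample space this holds at every point of the prior's support. So $\rho$ is concentrated on $\{P_M=\mu^*\}$. The two sets displayed above are closed, so the Portmanteau theorem gives each of them $\rho$-mass at least $\tau c$. Thus $\tau c\le\gamma_\epsilon(\mathcal Q,\mu^*)$. ∎

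**Theorem 5 restated.** *Endpoint mass $g$ yields error at most $R_n$ and asymptotic coverage at least $1-2\tau/g$.*

*Proof.* Write $\mu=P_M$ for the random observational law and $\hat\mu$ for the empirical one. The likelihood depends only on $\mu$. So, given $\mu$ and the data, each endpoint still has probability at least $g$.

(a) By Lemma 1 there are at most $2\,s!$ distinct sets among the $A_\sigma$ and $B_\sigma$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all of them have $|\hat\mu(A)-\mu^*(A)|$ at most the second term of $R_n$. Fix such a dataset.

For a non-trivial set $A$, the posterior of $\mu(A)$ is a Beta law with parameter sum $n+a$ and mean within $a/n$ of $\hat\mu(A)$. A Beta variable with parameter sum $\nu$ deviates from its mean by more than $z$ with probability at most $2e^{-2(\nu+1)z^2}$ (Marchal & Arbel, 2017). So, with posterior probability at least $1-\beta$, all these sets satisfy $|\mu(A)-\mu^*(A)|\le R_n$. On that event $|u_\Psi(\mu)-u|\le R_n$, by Lemma 1. Consequently,
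$$
q(\Psi>u+R_n)\le\beta+\eta<\tau<g-\beta-\eta\le q(\Psi\ge u-R_n).
$$
This gives $|\hat u_n-u|\le R_n$. The argument for $\hat l_n$ is symmetric and uses the same events.

(b) Choose $A=A_\sigma$ with $\mu^*(A)=u$. Since $u_\Psi(\mu)\ge\mu(A)$,
$$
\Pi(\Psi\ge u\mid\mathcal D_n)\ge g\,\Pi\big(\mu(A)\ge\mu^*(A)\mid\mathcal D_n\big).
$$
If $A$ is empty or contains every record, the last posterior probability is $1$. Otherwise $0<u<1$, and the normal approximation to the Beta posterior shows that it equals
$$
\Phi\left(\frac{\sqrt n\,(\hat\mu(A)-u)}{\sqrt{u(1-u)}}\right)+o_P(1).
$$
By the central limit theorem, this converges in law to a uniform variable on $[0,1]$. The event $\hat u_n<u$ requires it to be below $\tau/g$, so $\limsup_nP(\hat u_n<u)\le\tau/g$. The same argument with an optimal $B_\sigma$ handles the lower end, and a union bound completes the proof. ∎
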